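\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\coat}{\textsc{COAt-MPC}\xspace}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\seed}{\mathcal{S}_0}
\newcommand{\Pes}[1]{\mathcal{S}^{p}_{#1}}
\newcommand{\Opt}[1]{\mathcal{S}^{o,\epsilon}_{#1}}
\newcommand{\Reach}{\mathcal{S}^{q,\epsilon}}
\newcommand{\sn}{\sigma_\eta}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1}.}

\begin{document}

\title{A Short Proof of the Guarantees of the\\ Constrained Optimal Auto-Tuner for MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
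\coat tunes the cost function of a model predictive controller while keeping its performance above a threshold, and it finds near-optimal parameters within a number of experiments that has no explicit dependence on the size of the parameter grid. The existing proof transfers a safe exploration theorem from continuous domains and rests on an infinite-dimensional concentration inequality. We give a direct proof, with the same constant, that needs neither. One determinant yields both the confidence bounds and the number of experiments, and one step of a path shows that the algorithm cannot stall. The only concentration result we import is Ville's inequality. Two small examples show that the printed statement needs a correction when the tolerance is very large or the noise is very small.
\end{abstract}

\section{Introduction}

The behavior of Model Predictive Control (MPC) depends strongly on the weights in its cost function. Good weights are usually found by running the closed loop repeatedly, and a poor choice can waste an experiment or bring the plant to a halt. A tuning method should therefore use few experiments and keep each of them above a prescribed level of performance.

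Gassol Puigjaner, Prajapat, Carron, Krause and Zeilinger~\cite{coat} designed \coat for this task. Their main theorem states that, with high probability, it never violates the performance constraint and finds an $\epsilon$-optimal reachable parameter within an explicit budget $n^\star$. Their proof embeds the algorithm's safe set in an auxiliary set, applies the sample complexity theorem of~\cite{sage} there, and takes its confidence bounds from~\cite{cg}. It then passes from small uncertainty on the safe set to small uncertainty at the algorithm's goal. This requires the goal to lie in the safe set, which is not shown.

We prove the theorem directly. On a finite domain, Gaussian process regression is linear regression with a precision matrix $V_n$. The determinant of $V_n$ normalizes the posterior density, which gives the confidence bounds. It also grows geometrically with the number of experiments, which gives $n^\star$. Further, the sets maintained by the algorithm consist of endpoints of paths, so the inclusions we need follow by comparing single steps. The complete argument is two lemmas of a few lines each and four short paragraphs.

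Finally, we examine the statement itself. The scaling of the confidence bounds in~\cite{coat} is too small for weak noise, and for very large tolerances the iteration index is off by one. We give a counterexample for each point and state the theorem so that it covers both ranges correctly.

\section{Related works}

Bayesian optimization is widely used for controller tuning; see~\cite{survey} for a review. \textsc{SafeOpt}~\cite{safeopt} introduced the combination of confidence bounds and Lipschitz continuity used here. It was extended to Markov decision processes in~\cite{safemdp} and made goal-directed in \textsc{GoOSE}~\cite{goose}, from which \coat takes its sets. These analyses bound the time between successive enlargements of the safe set, so the size of the reachable set enters their bounds.

Prajapat et al.~\cite{sage} removed that factor by counting all samples of width at least $\epsilon$ at once, using the information gain estimate of Srinivas et al.~\cite{srinivas}. Both~\cite{coat} and later work on predictive control~\cite{boca} build on their result. Our Lemma~\ref{lem:count} is this counting idea in multiplicative form. The observation that a safe set which can still grow must contain an uncertain point appears in~\cite{safeopt,safemdp,goose} and, for continuous paths, in~\cite[Thm.~2]{sage}.

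The confidence bounds in~\cite{coat,sage,goose} are quoted from Chowdhury and Gopalan~\cite{cg}, who extend the method of mixtures of~\cite{ay} to infinite dimensions by a double mixture. The ratio of prior to posterior density offers a shorter route. It is due to Waudby-Smith and Ramdas~\cite{wsr} and was applied to Gaussian processes in~\cite{nr}. Lemma~\ref{lem:conf} is known, and we follow the derivation of Kirschner et al.~\cite{kirschner}; see also~\cite{flynn}. The dependence of such bounds on the nominal noise variance is reviewed in~\cite{fiedler}.

The individual tools are thus not ours. Our contribution is to reduce the analysis of \coat to their elementary forms, and to prove all of it in one place.

\section{Problem statement}
\label{sec:problem}

We use the setting of~\cite{coat}. At time $t$, the controller observes the state $\hat{\bx}(t)$, solves
\begin{equation}
\begin{aligned}
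\min_{\bu_{0:N}}\quad & \sum_{i=0}^{N}\ell(\bx_i,\bu_i,\bt)\\
\text{s.t.}\quad & \bx_0=\hat{\bx}(t),\ \bx_{i+1}=\boldsymbol f(\bx_i,\bu_i),\\
& \bx_i\in\mathcal X,\ \bu_i\in\mathcal U,\quad i=0,\dots,N,
\end{aligned}
\label{eq:mpc}
\end{equation}
and applies $\bu_0$. The weights $\bt$ range over a finite set $D\subset\mathbb R^{N_\theta}$. Their performance is an unknown function $q:D\to\mathbb R$ that is $L$-Lipschitz for a metric $d$. Evaluating $\bt_n$ returns $y_n=q(\bt_n)+\eta_n$, where
\begin{equation}
\mathbb E\big[e^{\lambda\eta_n}\mid \bt_{1:n},\eta_{1:n-1}\big]\le e^{\lambda^2\sn^2/2}\quad\forall\lambda\in\mathbb R
\label{eq:noise}
\end{equation}
for some $\sn>0$. Given a threshold $\tau$, we require
\begin{equation}
q(\bt_n)\ge\tau\quad\forall n\ge1.
\label{eq:safe}
\end{equation}
The threshold is understood to be met only by weights under which~\eqref{eq:mpc} stays feasible along the closed loop. The proof in~\cite{coat} uses this premise too; it is the only link between $q$ and the plant.

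\begin{assumption}[Initial seed]
\label{as:seed}
We are given a nonempty set $\seed\subseteq D$ on which $q\ge\tau$.
\end{assumption}

\mypar{Objective} For a tolerance $\epsilon>0$, we seek a parameter $\bt$ with
\begin{equation}
q(\bt)\ge\max_{\Reach}q-\epsilon.
\label{eq:objective}
\end{equation}
The reachable set $\Reach$ is defined in Section~\ref{sec:sets}. The objective presupposes that it is nonempty.

\section{Background}

This section recalls the statistical model and describes the sets of~\cite{coat} in terms of paths.

\subsection{Gaussian processes}

\begin{assumption}
\label{as:rkhs}
The function $q$ belongs to the reproducing kernel Hilbert space (RKHS) of a kernel $k$ on $D$ with $k(\bt,\bt)\le1$, and $\|q\|_k\le B$.
\end{assumption}

After $n$ evaluations, the Gaussian process (GP) posterior has mean and variance
\begin{align*}
\mu_n(\bt)&=\boldsymbol k_n(\bt)^\top(K_n+\sn^2I)^{-1}y_{1:n},\\
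\sigma_n^2(\bt)&=k(\bt,\bt)-\boldsymbol k_n(\bt)^\top(K_n+\sn^2I)^{-1}\boldsymbol k_n(\bt),
\end{align*}
where $K_n=[k(\bt_i,\bt_j)]_{i,j\le n}$ and $\boldsymbol k_n(\bt)=[k(\bt_i,\bt)]_{i\le n}$. The information capacity $\gamma_n$ is the largest value of the Gaussian mutual information $\frac12\log\det(I+\sn^{-2}K)$ over kernel matrices $K$ of at most $n$ points of $D$, with repetitions allowed~\cite{srinivas}.

\subsection{Safe exploration}
\label{sec:sets}

\mypar{Confidence bounds} Fix $\delta\in(0,1)$ and a scaling $0<\beta_1\le\beta_2\le\cdots$. For $n\ge0$, define pointwise
\begin{align*}
l_n&=\max_{0\le i\le n}\big(\mu_i-\sqrt{\beta_{i+1}}\,\sigma_i\big),\\
u_n&=\min_{0\le i\le n}\big(\mu_i+\sqrt{\beta_{i+1}}\,\sigma_i\big).
\end{align*}
The width $w_n=u_n-l_n$ then satisfies
\begin{equation}
w_{n-1}\le2\sqrt{\beta_n}\,\sigma_{n-1}.
\label{eq:width}
\end{equation}
Our subscripts count measurements. In~\cite{coat}, the width used to choose $\bt_n$ is written both as $w_n$ and as $w_{n-1}$. We follow the indexing~\eqref{eq:width} of the proof of~\cite[Thm.~1]{sage}, on which that paper relies.

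We call the scaling \emph{valid} if, with probability at least $1-\delta$,
\begin{equation}
l_n\le q\le u_n\quad\text{on $D$, throughout the run.}
\label{eq:event}
\end{equation}
The scaling of~\cite{coat}, whose validity is quoted there from~\cite{cg}, is
\begin{equation}
\sqrt{\beta_n}=B+4\sn\sqrt{\gamma_n+1+\log(1/\delta)}.
\label{eq:printed}
\end{equation}

\mypar{Reachable, pessimistic and optimistic sets} For $h:D\to\mathbb R$, call $\bt'\to\bt$ an \emph{$h$-step} if
\[
h(\bt')\ge\tau+Ld(\bt,\bt').
\]
Let $E_h(\mathcal S)$ be the set of endpoints of paths of one or more $h$-steps that start in $\mathcal S$. The first point of such a path also has a step to itself, so paths can be padded to any greater length. Hence $E_h$ is the limit of the iterated one-step operator, as used in~\cite{goose,coat}. The three sets are $\Reach=E_{q-\epsilon}(\seed)$ and
\begin{equation}
\Pes{n}=\Pes{n-1}\cup E_{l_n}(\Pes{n-1}),\quad
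\Opt{n}=E_{u_n-\epsilon}(\Pes{n-1}).
\label{eq:sets}
\end{equation}
Since $l_n$ is nondecreasing in $n$, the only effect of the union is to retain the seed. This is left implicit in~\cite{coat}, and without it $\Pes{1}$ would be empty whenever $l_1<\tau$ on $\seed$. One may instead raise the lower bounds to $\tau$ on the seed, as in~\cite{safeopt,goose}. That preserves~\eqref{eq:width} and~\eqref{eq:event}, so our proof applies unchanged.

\section{\coat}
\label{sec:alg}

Algorithm~\ref{alg:coat} restates the method of~\cite{coat}, without a cap on the number of iterations. It takes the most promising optimistic parameter as its goal. A goal in the pessimistic set is evaluated, or returned if its performance is already known to accuracy $\epsilon$. For any other goal, the algorithm evaluates the nearest pessimistic parameter that is still uncertain. The last $\bt_n$ is the returned goal, which is the parameter whose optimality is analyzed in~\cite{coat}.

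\begin{algorithm}[t]
\caption{\coat~\cite{coat}}
\label{alg:coat}
\begin{algorithmic}[1]
\State $\Pes{0}\gets\seed$, $\Opt{0}\gets D$
\For{$n=1,2,\dots$}
\State $\bt^g_n\gets\argmax_{\bt\in\Opt{n-1}}u_{n-1}(\bt)$
\If{$\bt^g_n\in\Pes{n-1}$}
\State $\bt_n\gets\bt^g_n$
\State \textbf{if} $w_{n-1}(\bt_n)<\epsilon$ \textbf{then return} $\bt_n$
\Else
\State $W\gets\{\bt\in\Pes{n-1}:w_{n-1}(\bt)\ge\epsilon\}$
\State $\bt_n\gets$ a point of $W$ minimizing $\|\bt-\bt^g_n\|_2$
\EndIf
\State Evaluate $\bt_n$; update the GP and the sets~\eqref{eq:sets}
\EndFor
\end{algorithmic}
\end{algorithm}

\mypar{Initialization} If the prior is already $\epsilon$-accurate on the whole seed, $W$ can be empty in the first iteration, and the run is undefined in~\cite{coat}. In that case only, we compute $\Pes{0}$ and $\Opt{0}$ from~\eqref{eq:sets} with $\Pes{-1}=\seed$ and restart the loop.

\section{Theoretical analysis}

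We now state the guarantee. The last assumption serves only to make $n^\star$ finite.

\begin{assumption}
\label{as:sub}
$\beta_n\gamma_n=o(n)$.
\end{assumption}

\begin{theorem}[{cf.~\cite[Thm.~1]{coat}}]
\label{thm:main}
Suppose that Assumptions~\ref{as:seed}--\ref{as:sub} hold and that the scaling is valid, which is the case whenever
\begin{equation}
\beta_n\ge B^2+2\gamma_n+2\log(1/\delta)\quad\forall n\ge1.
\label{eq:beta}
\end{equation}
Let $n^\star\ge1$ be the largest integer with
\begin{equation}
\frac{n^\star}{\beta_{n^\star}\gamma_{n^\star}}\le\frac{C_1}{\epsilon^2},
\qquad C_1=\frac{8}{\log(1+\sn^{-2})}.
\label{eq:nstar}
\end{equation}
With probability at least $1-\delta$, the following hold together.
\begin{enumerate}
\item[(i)] Every step of \coat is well defined, every $\bt_n$ satisfies~\eqref{eq:safe}, and the closed loop obeys its state and input constraints at all times.
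\item[(ii)] After at most $n^\star$ evaluations, \coat returns a parameter $\bt_{\bar n}$ that satisfies~\eqref{eq:objective}.
\item[(iii)] If $\epsilon^2\le2\beta_1$, then also $\bar n\le n^\star$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. Part~(iii) accounts for the final iteration, in which nothing is evaluated. With it we obtain the literal claim of~\cite{coat}, that some $\bt_n$ with $n\le n^\star$ satisfies~\eqref{eq:objective}. Under~\eqref{eq:printed} or~\eqref{eq:beta}, its condition holds for every $\epsilon\le\sqrt2B$. Since $|q|\le B$, the literal claim is trivial for $\epsilon\ge2B$. In between it can fail (Section~\ref{sec:ex1}), while~(ii) still holds.

The theorem applies to the scaling~\eqref{eq:printed} whenever the confidence statement quoted in~\cite{coat} is true. For $\sn^2\ge1/8$ we prove that statement, because~\eqref{eq:printed} then implies~\eqref{eq:beta}. For small $\sn$ it can be false, and so can the safety claim (Section~\ref{sec:ex2}). The reason is that~\cite[Thm.~2]{cg} concerns a GP whose nominal noise variance is slightly above one, whereas here it is $\sn^2$. Replacing $\sn$ by $\max\{\sn,8^{-1/2}\}$ in~\eqref{eq:printed} gives a valid scaling at every noise level.

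\section{Examples}

The following examples justify the two corrections and play no role in the proof. Both use $D=\{-1,1\}$ with the Euclidean metric, $\seed=\{-1\}$ and the scaling~\eqref{eq:printed}. Assumption~\ref{as:sub} holds because $\gamma_n=O(\log n)$.

\subsection{Large tolerance}
\label{sec:ex1}

Take $k(\theta,\theta')=\theta\theta'$, $q(\theta)=B\theta$, $L=B$, $\sn=1$, $\tau=-5B$ and $\epsilon=1.9B$. Then $\Reach=D$, and the first parameter $\theta_1=-1$ violates~\eqref{eq:objective}. Since $\gamma_n=\frac12\log(1+n)$, an integer $n$ satisfies~\eqref{eq:nstar} exactly when
\[
0.9025\le\frac{\beta_n}{B^2}\cdot\frac{\log_2(1+n)}{n}.
\]
This holds for $n=1$. As $B\to\infty$, the right side converges uniformly in $n$ to $\log_2(1+n)/n$, which is below $0.8$ for $n\ge2$. For large $B$ we thus have $n^\star=1$, and no $\theta_n$ with $n\le n^\star$ is $\epsilon$-optimal.

\subsection{Small noise}
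\label{sec:ex2}

Take $k(\theta,\theta')=\mathbf 1\{\theta=\theta'\}$, $q(\theta)=-\sn\theta$, $L=\epsilon=\sn$, $B=1$, $\tau=0$ and $\delta=0.01$, so that $\Reach=\{-1\}$. Let the noise be Gaussian, with $\eta_1=\sn Z$ for a standard normal $Z$. The first evaluation is at $-1$. As $\sn\to0$, we have $\beta_1,\beta_2\to1$ and
\[
l_1(-1)/\sn\to Z,\qquad u_1(-1)/\sn\to Z+2,
\]
while $u_1(1)\to1$ and $w_1(1)\to2$. If $Z>2$, then for small $\sn$ the point $1$ lies in $\Pes{1}\cap\Opt{1}$, becomes the goal and is evaluated, although $q(1)<\tau$. Since $\mathbb P(Z>2)>0.02$, the probability of a violation exceeds $\delta$ for all sufficiently small $\sn$.

\section{Conclusions}

The guarantees of \coat follow from one determinant identity, the inequalities of Ville and Bernoulli, and a comparison of steps along a path. No auxiliary safe set, continuous-domain theorem or infinite-dimensional martingale is required. The proof also never uses the distance to the goal, so any rule for choosing a point of $W$ has the same guarantees. Whether the nearest-point rule admits a better bound is a question that this argument leaves open.

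\appendix[Auxiliary lemmas and proof of Theorem~\ref{thm:main}]

We first record the determinant identity, derive two lemmas from it, and then prove the theorem.

As $D$ is finite, the RKHS is finite-dimensional. In an orthonormal basis, $k(\bt,\bt')=\phi(\bt)^\top\phi(\bt')$ and $q=\phi^\top a$ with $\|a\|\le B$. Put $c=\sn^{-2}$ and $\phi_i=\phi(\bt_i)$. GP regression is then Bayesian linear regression with the standard normal prior $\pi_0$~\cite[Sec.~2.1]{rw}. That is, the density
\[
\pi_n(z)\propto\pi_0(z)\prod_{i=1}^n e^{-c(y_i-\phi_i^\top z)^2/2}
\]
is Gaussian with precision $V_n=I+c\sum_{i\le n}\phi_i\phi_i^\top$ and some mean $a_n$, and we have $\mu_n=\phi^\top a_n$ and $\sigma_n^2=\phi^\top V_n^{-1}\phi$. Applying $\det(I+XY)=\det(I+YX)$ to each rank-one update, and then to the whole sum, gives
\begin{equation}
\begin{aligned}
\prod_{i=1}^n\big(1+c\,\sigma_{i-1}^2(\bt_i)\big)&=\det V_n\\[-1ex]
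&=\det(I+cK_n)\le e^{2\gamma_n}.
\end{aligned}
\label{eq:det}
\end{equation}

\begin{lemma}
\label{lem:conf}
Every scaling that satisfies~\eqref{eq:beta} is valid.
\end{lemma}

\begin{proof}
With $\lambda_i=c\,\phi_i^\top(z-a)$, Bayes' rule gives
\[
M_n:=\frac{\pi_0(a)}{\pi_n(a)}=\int\prod_{i=1}^n e^{\lambda_i\eta_i-\lambda_i^2\sn^2/2}\,\pi_0(z)\,dz.
\]
Keep $M_n$ constant once the evaluations end. By~\eqref{eq:noise} and Tonelli's theorem, it is a nonnegative supermartingale with $M_0=1$. Ville's inequality~\cite{ville} states that such a process stays below $1/\delta$ forever with probability at least $1-\delta$. On that event, writing out the two Gaussian densities and using~\eqref{eq:det},
\[
\|a-a_n\|_{V_n}^2=\|a\|^2+\log\det V_n+2\log M_n\le\beta_{n+1},
\]
where $\|v\|_V^2=v^\top Vv$. By Cauchy--Schwarz, $|q-\mu_n|\le\sqrt{\beta_{n+1}}\,\sigma_n$ for all $n$, which implies~\eqref{eq:event}.
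\end{proof}

\begin{lemma}
\label{lem:count}
If $n\ge1$ evaluations have been made, each with $w_{i-1}(\bt_i)\ge\epsilon$, then $n\le n^\star$. If also $\epsilon^2\le2\beta_1$, then $n+1\le n^\star$.
\end{lemma}

\begin{proof}
Let $s=\epsilon^2/(4\beta_n)$. By~\eqref{eq:width}, $s\le\sigma_{i-1}^2(\bt_i)\le1$ for $i\le n$. Bernoulli's inequality and~\eqref{eq:det} give
\[
(1+c)^{sn}\le(1+cs)^n\le e^{2\gamma_n}.
\]
Taking logarithms, $n\epsilon^2\le C_1\beta_n\gamma_n$, so $n\le n^\star$.

If $\epsilon^2\le2\beta_1$, then $2s\le1$. Listing $\bt_n$ twice turns the last factor in~\eqref{eq:det} into $1+2c\,\sigma_{n-1}^2(\bt_n)\ge(1+c)^{2s}$ and the upper bound into $e^{2\gamma_{n+1}}$. Hence $(n+1)\epsilon^2\le C_1\beta_{n+1}\gamma_{n+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition~\eqref{eq:beta} implies validity by Lemma~\ref{lem:conf}. Work on the event~\eqref{eq:event}, and consider iteration $n+1$ for some $n\ge0$.

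\emph{The pessimistic set is safe.} A point $\bt\in\Pes{n}$ is either a seed or the end of an $l_j$-step $\bt'\to\bt$ with $j\le n$. In the second case,
\[
q(\bt)\ge q(\bt')-Ld(\bt,\bt')\ge l_j(\bt')-Ld(\bt,\bt')\ge\tau.
\]
Since $\bt_{n+1}$ is chosen from $\Pes{n}$, it satisfies~\eqref{eq:safe}. Problem~\eqref{eq:mpc} then stays feasible (Section~\ref{sec:problem}), and its constraints at $i=0$ are those of the closed loop.

\emph{The goal is optimistic.} We have $\Reach\subseteq\Opt{n}$. This is clear for $\Opt{0}=D$. Otherwise it holds because every path of $(q-\epsilon)$-steps from $\seed$ is a path of $(u_n-\epsilon)$-steps from $\Pes{n-1}$. So the goal exists, and
\begin{equation}
\max_{\Reach}q\le u_n(\bt^g_{n+1})\le q(\bt^g_{n+1})+w_n(\bt^g_{n+1}).
\label{eq:opt}
\end{equation}

\emph{The algorithm cannot stall.} Let $\bt^g_{n+1}\notin\Pes{n}$; we show that $W\ne\emptyset$. By the initialization rule, we may assume that the sets are given by~\eqref{eq:sets}. A path of $(u_n-\epsilon)$-steps leads from $\Pes{n-1}\subseteq\Pes{n}$ to the goal, so one of its steps $\bt'\to\bt$ leaves $\Pes{n}$. By~\eqref{eq:sets}, no $l_n$-step does so. Therefore
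\[
u_n(\bt')-\epsilon\ge\tau+Ld(\bt,\bt')>l_n(\bt'),
\]
and $\bt'\in W$.

\emph{The algorithm stops.} Each iteration thus either returns its goal or evaluates a point of width at least $\epsilon$. By Lemma~\ref{lem:count}, there are at most $n^\star$ evaluations. The returned goal has width below $\epsilon$, so~\eqref{eq:opt} gives~\eqref{eq:objective}. This proves (i) and (ii). Part~(iii) is trivial if $\bar n=1$, and otherwise it is the second claim of Lemma~\ref{lem:count} with $n=\bar n-1$.
\end{proof}

The strategy differs from that of~\cite{coat} in what it asks of the run. That proof looks for a time at which the entire pessimistic set is known to accuracy $\epsilon$, although \coat may stop before any such time. We count only the evaluations that are made, and show that another is available until the goal is returned.

\end{document}
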